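\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{microtype}

\newcommand{\tip}{{\bf T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\MP}{\mathit{MP}}
\newcommand{\lex}{\mathit{lex}}
\newcommand{\GG}{\mathcal{G}}

\title{Reasoning about multiple aspects with few entailment checks:\\
Disjunctive Rationality and the Lexicographic Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reasoning about multiple aspects with few entailment checks}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The multipreference closure avoids the all-or-nothing behavior of rational closure, but its construction may call a classical reasoner exponentially often. We determine when such a cost can be avoided by procedures that access the query only through Boolean entailment checks. If a closure is defined by a preference order on the subsets of $n$ defaults, the optimal number of checks is, up to a factor $O(n^2)$, the least $k$ for which a $k$-ary form of Disjunctive Rationality holds. We then consider all the ways of ordering sets of ranked defaults that refine the multipreference order, treat defaults of equal rank alike, and are unaffected by repeating the whole knowledge base. The lexicographic order is the only one that avoids exponentially many checks in the worst case, and all the others are $\Pi_2^p$-hard without roles. Finally, every preferential closure that has independent inheritance and is sound for the multipreference closure needs exponentially many checks in the worst case.
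\end{abstract}

\section{Introduction}

Many extensions of Description Logics (DLs) with exceptions follow the preferential approach of Kraus, Lehmann and Magidor (KLM) \cite{KLM}. Among them, rational closure \cite{LM,CS10,GGOP} has a computational advantage: it answers a query by polynomially many calls to a classical reasoner. Its drawback is that a class which is exceptional in one respect also loses unrelated typical properties. The lexicographic closure \cite{Lehmann95,CS12} and the multipreference closure (MP-closure) of Giordano and Gliozzi \cite{GG18} repair this by comparing individuals through the sets of defaults they violate.

The following example, patterned on one in \cite{GG18}, separates the three closures:
\begin{quote}\em
Typical seabirds eat fish\\
Typical seabirds fly\\
Typical seabirds nest on cliffs\\
Typical seabirds dive
\end{quote}
Consider a kind of seabird in which diving excludes both flying and nesting on cliffs. Rational closure does not even conclude that these birds eat fish, while the other two closures do. There are two maximal sets of defaults, or \emph{bases}, compatible with this kind. The lexicographic closure chooses the larger one and concludes that the birds fly. The MP-closure does not count defaults, and leaves the conflict open.

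The construction of the MP-closure goes through all the bases, and there can be exponentially many. Giordano and Gliozzi therefore asked for a weaker closure that needs only polynomially many entailment checks, and later proposed the skeptical closure \cite{GG20}. Behind their problem lies a general question. Which preferential closures can be computed with polynomially many checks? In particular, can such a closure reason aspect by aspect without counting?

In this paper we answer these questions for procedures that know the knowledge base, but learn about the query only by asking whether Boolean combinations of concepts are satisfiable. The usual closure constructions work in this way. There are three main results.

First, \emph{the number of checks is governed by a postulate}. We weaken Disjunctive Rationality to a sequence of postulates (DR$_k$), and call the least valid $k$ the \emph{degree} of a closure. For any preference order on the subsets of $n$ defaults, the optimal number of checks lies between $k$ and $O(kn^2)$. With one more parameter, the size of the smallest preferential model, the characterization extends to all consistency-preserving preferential closures that depend on a finite partition of the individuals (Theorem~\ref{thm:main}). For an order given by a circuit, a polynomial bound on the degree also gives an algorithm that runs in expected polynomial time relative to the reasoner (Theorem~\ref{thm:lv}).

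Second, \emph{efficiency characterizes the lexicographic closure}. Consider the rules for ordering sets of ranked defaults that refine the MP order, are impartial between defaults of the same rank, and are unaffected by repeating the whole knowledge base. There is a continuum of them. The lexicographic rule needs linearly many checks once the ranks are known. Every other one needs exponentially many in the worst case. It is also $\Pi_2^p$-hard without roles, and this bound assumes nothing about the procedure (Theorems~\ref{thm:dich} and~\ref{thm:lex}). For these rules, Rational Monotonicity is thus equivalent to computability with polynomially many checks.

Third, \emph{the MP-closure has efficient preferential approximations from above, but none from below that retain independent inheritance}. A sound one needs $\Omega(2^n/\sqrt n)$ checks in the worst case. If soundness is required only for queries with at most $b+1$ bases, with $b$ fixed, then $\Omega(n^b)$ checks are necessary and $O(n^{b+1})$ suffice (Theorem~\ref{thm:approx}).

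Section~\ref{sec:prelim} recalls the closures and defines entailment checks. Section~\ref{sec:degree} introduces the degree, and Section~\ref{sec:cost} relates it to the number of checks. Section~\ref{sec:lex} characterizes the lexicographic closure, and Section~\ref{sec:approx} deals with approximations. Section~\ref{sec:related} discusses earlier work and the origin of our techniques, and Section~\ref{sec:concl} concludes.

\section{Closures and Entailment Checks}\label{sec:prelim}

We work in $\alc$ and consider TBox reasoning only. A knowledge base $K=(\TB,\delta)$ consists of a satisfiable classical TBox $\TB$ and a set $\delta$ of $n$ \emph{defaults} $\tip(C)\sqsubseteq A$, where $C$ and $A$ are $\alc$ concepts. Satisfiability, subsumption and equivalence of concepts are always meant with respect to $\TB$. The symbol $\subset$ denotes proper inclusion, and logarithms are in base 2.

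An individual \emph{violates} $\tip(C)\sqsubseteq A$ if it belongs to $C\sqcap\neg A$. Let $E_0=\delta$. Let $E_{i+1}$ consist of the defaults $\tip(C)\sqsubseteq A$ in $E_i$ such that, in all models of $\TB$, every instance of $C$ violates a member of $E_i$. As is customary, we assume that the defaults of infinite rank have been turned into strict inclusions \cite{Britz}, so that the $E_i$ are eventually empty. The \emph{rank} of a default is the last $i$ for which it belongs to $E_i$. For $X\subseteq\delta$, we write $X_i$ for the set of members of $X$ of rank $i$.

A closure of $K$ is a binary relation $\nm$ on concepts, where $B\nm D$ means that the query $\tip(B)\sqsubseteq D$ is accepted. It is \emph{preferential} if it satisfies the KLM postulates:
\begin{description}
\item[(Ref)] $B\nm B$.
\item[(LLE)] If $B\equiv C$ and $B\nm D$, then $C\nm D$.
\item[(RW)] If $B\nm C$ and $C\sqsubseteq D$, then $B\nm D$.
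\item[(And)] If $B\nm C$ and $B\nm D$, then $B\nm C\sqcap D$.
\item[(Or)] If $B\nm D$ and $C\nm D$, then $B\sqcup C\nm D$.
\item[(CM)] If $B\nm C$ and $B\nm D$, then $B\sqcap C\nm D$.
\end{description}
These imply that $B$ and $B\sqcap C$ have the same consequences whenever $B\nm C$ \cite{KLM}. \emph{Rational Monotonicity} says that $B\nm D$ implies $B\sqcap C\nm D$ or $B\nm\neg C$. For preferential relations it implies \emph{Disjunctive Rationality}: if $B\sqcup C\nm D$, then $B\nm D$ or $C\nm D$ \cite{LM}.

\begin{definition}[Profiles and $U$-closures]
A \emph{partition} is a finite set $U$ of satisfiable, pairwise disjoint concepts over the signature of $K$ whose union is equivalent to $\top$. Its members are called \emph{profiles}. For a concept $C$, let
\[ [C]=\{u\in U\mid u\sqcap C\text{ is satisfiable}\}. \]
A \emph{$U$-closure} is a preferential relation such that $B\nm\bot$ holds only for unsatisfiable $B$, and the truth of $B\nm D$ depends only on the pair $([B],[B\sqcap\neg D])$.
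\end{definition}

The main example is the partition into \emph{violation profiles}. We identify $X\subseteq\delta$ with the concept describing the individuals that violate exactly the defaults in $X$, and let $U$ consist of the satisfiable ones. Then $|U|\le 2^n$.

\begin{definition}[Order-based closures]
Let $\prec$ be a strict partial order on the subsets of $\delta$. The closure \emph{based on} $\prec$ accepts $\tip(B)\sqsubseteq D$ if no $\prec$-minimal member of the set $[B]$ of violation profiles belongs to $[B\sqcap\neg D]$.
\end{definition}

This is a $U$-closure. Indeed, take a model of $\TB$ in which every satisfiable concept has an instance, and compare its elements through their profiles. The result is a preferential model that defines the closure. Intersections of $U$-closures are again $U$-closures.

Rational closure is based on comparing the highest ranks occurring in $X$ and in $Y$, with $\emptyset$ below all other sets. The other two closures are based on the following orders \cite{Lehmann95,GG18,GG20}:
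\begin{align*}
X\prec_{\MP}Y &\iff \text{for some $h$, } X_h\subset Y_h \text{ and } X_i=Y_i \text{ for all } i>h;\\
X\prec_{\lex}Y &\iff \text{for some $h$, } |X_h|<|Y_h| \text{ and } |X_i|=|Y_i| \text{ for all } i>h.
\end{align*}
The \emph{bases} of $B$ are the complements in $\delta$ of the $\prec_{\MP}$-minimal members of $[B]$.

We now make precise what it means to compute a closure by entailment checks.

\begin{definition}[Checks and cost]\label{def:check}
A \emph{check} is a Boolean combination $\varphi$ of two placeholders $B$ and $D$, of concepts over the signature of $K$, and of auxiliary concept names that occur neither in $K$ nor in the query. Its answer tells whether $\varphi$ is satisfiable, that is, whether $\TB\not\models\varphi\sqsubseteq\bot$, when the concepts of the query are put for $B$ and $D$. A \emph{procedure} is a decision tree of checks whose leaves accept or reject. The \emph{cost} of a closure is the least depth of a procedure that decides it on all queries.
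\end{definition}

The tree may depend on $K$ in any way, so preprocessing is free, and checks may be arbitrarily long. A \emph{randomized procedure} draws its tree at random and errs with probability at most $1/3$ on each query. Some restriction on the access to the query is unavoidable. The MP-closure is in \textsc{ExpTime} \cite{GG18} and subsumption in $\alc$ is \textsc{ExpTime}-hard, so an algorithm that is free to re-encode its input needs only one call.

For $H\subseteq U$, the check $B\sqcap\bigsqcup H$ tells whether $H$ meets $[B]$. If it does, binary search finds a common member with $\lceil\log|U|\rceil$ more checks. The same holds for $[B\sqcap\neg D]$. When $H$ is the set of violation profiles accepted by a Boolean circuit, the check can be written in polynomial size: replace the inputs by the concepts $C\sqcap\neg A$, and introduce an auxiliary name for each gate.

\section{Degrees of Disjunctive Rationality}\label{sec:degree}

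Disjunctive Rationality says that a conclusion about a union already holds for one of its parts. We relax it by allowing $k$ parts.

\begin{definition}[Degree]
For $k\ge1$, consider the postulate
\begin{description}
\item[(DR$_k$)] If $B_0\sqcup\dots\sqcup B_k\nm D$, then $\bigsqcup_{j\ne i}B_j\nm D$ for some $i\in\{0,\dots,k\}$.
\end{description}
The \emph{degree} of a closure is the least $k\ge 1$ for which it satisfies (DR$_k$).
\end{definition}

To analyze the degree we pass to choice functions, as in \cite{Lehmann01}. Fix a partition $U$, a preferential relation $\nm$, and a concept name $Z$ that does not occur in $K$. For $S\subseteq U$, let
\[ B_S=Z\sqcap\bigsqcup S,\qquad \gamma(S)=\{u\in S\mid B_S\nm\neg u\text{ does not hold}\}. \]

\begin{lemma}\label{lem:gamma}
For all $F,S'\subseteq S\subseteq U$:
\begin{itemize}
\item[(1)] $B_S\nm\neg\bigsqcup F$ if and only if $\gamma(S)\cap F=\emptyset$;
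\item[(2)] $\gamma(S)\cap S'\subseteq\gamma(S')$;
\item[(3)] if $\gamma(S)\subseteq S'$, then $\gamma(S')=\gamma(S)$.
\end{itemize}
If $\nm$ is a $U$-closure, then $B\nm D$ if and only if $\gamma([B])\cap[B\sqcap\neg D]=\emptyset$.
\end{lemma}
\begin{proof}
Item (1) follows from (Ref), (And) and (RW). For (2), let $u\in S'$ and $B_{S'}\nm\neg u$. Profiles are disjoint, so $B_{S\setminus S'}\nm\neg u$, and (Or) gives $B_S\nm\neg u$. For (3), we have $B_S\nm\neg\bigsqcup(S\setminus S')$ by (1). Hence $B_S$ and $B_{S'}$ have the same consequences. For the last claim, put $S=[B]$ and $F=[B\sqcap\neg D]$. The query in (1) determines the same pair $(S,F)$. \qed
\end{proof}

\begin{definition}[Critical pairs]
Two disjoint sets $G,F\subseteq U$ form a \emph{critical pair} if $\gamma(G\cup F)$ is disjoint from $F$, while $\gamma((G\cup F)\setminus\{g\})$ meets $F$ for every $g\in G$.
\end{definition}

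Thus the profiles in $G$ together make all those in $F$ atypical, and none of them can be spared. For the rest of this section, let $\nm$ be a $U$-closure.

\begin{definition}[States]
A \emph{state} is a pair $(u,M)$ in which $M$ is a maximal subset of $U$ with $u\in\gamma(M)$. A profile \emph{covers} $(u,M)$ if it is not in $M$. A set of profiles covers a state if one of its members does.
\end{definition}

Since $B_{\{u\}}\nm\bot$ fails, we have $u\in\gamma(\{u\})$, and so there are at least $|U|$ states. By Lemma~\ref{lem:gamma}(2), a profile $u\in S$ belongs to $\gamma(S)$ exactly when some state $(u,M)$ is not covered by $S$. The name is justified by the following fact, a version of the description of convex geometries by their copoints \cite{EJ}.

\begin{proposition}\label{prop:states}
The number of states is the least size of a preferential model of $\gamma$. Here a preferential model is a finite strict partial order, labelled by profiles, in which $\gamma(S)$ is always the set of labels of the points that are minimal among those labelled in $S$.
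\end{proposition}
\begin{proof}
Take such a model and a state $(u,M)$. Some point $w$ labelled $u$ is minimal among those labelled in $M$. By maximality, $M$ is the set of all profiles that label no point below $w$. Thus $w$ determines $(u,M)$, and there are at least as many points as states.

Conversely, label $(u,M)$ by $u$, and put $(v,M')<(u,M)$ if $v\notin M$ and $M\subseteq M'$. This is a strict partial order. If $v\notin M$, then $v\in\gamma(M\cup\{v\})$. Otherwise Lemma~\ref{lem:gamma}(3) would give $\gamma(M\cup\{v\})=\gamma(M)\ni u$, against maximality. Hence the labels below $(u,M)$ are exactly the profiles that cover it, and the model defines $\gamma$. \qed
\end{proof}

Given a query, call a state $(u,M)$ \emph{bad} if $u\in[B\sqcap\neg D]$. The query is accepted exactly when $[B]$ covers every bad state. A \emph{witness} is a subset of $[B]$ that covers every bad state.

\begin{lemma}\label{lem:degree}
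For a $U$-closure and $k\ge1$, the following are equivalent:
\begin{itemize}
\item[(i)] (DR$_k$) holds;
\item[(ii)] $|G|\le k$ for every critical pair $G,F$;
\item[(iii)] every accepted query has a witness with at most $k$ members.
\end{itemize}
\end{lemma}
\begin{proof}
(i)$\Rightarrow$(ii). Suppose $|G|>k$, and split $G$ into nonempty sets $G_0,\dots,G_k$. Let $B_j=B_{G_j\cup F}$ and $D=\neg\bigsqcup F$. The union of all the $B_j$ has $D$ as a consequence. Omitting $B_i$ leaves the profiles $(G\setminus G_i)\cup F$. By criticality and Lemma~\ref{lem:gamma}(2), $\gamma$ selects a member of $F$ from this set. So (DR$_k$) fails.

(ii)$\Rightarrow$(iii). Take an accepted query, with $S=[B]$ and $F=[B\sqcap\neg D]$. For $u\in F$, Lemma~\ref{lem:gamma}(3) gives $\gamma(\gamma(S)\cup\{u\})=\gamma(S)\not\ni u$. Therefore $\gamma(S)$ is a witness, and it is disjoint from $F$. Let $G\subseteq\gamma(S)$ be a minimal witness. Then $\gamma(G\cup F)\cap F=\emptyset$. If $\gamma((G\cup F)\setminus\{g\})$ were disjoint from $F$ for some $g\in G$, the same argument would make it a witness contained in $G\setminus\{g\}$. Hence $G,F$ is a critical pair, and $|G|\le k$.

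(iii)$\Rightarrow$(i). Let $G$ be a witness for $B_0\sqcup\dots\sqcup B_k\nm D$ with $|G|\le k$. Each member of $G$ lies in some $[B_j]$, so one of the $B_i$ can be omitted without losing a member of $G$. The omission creates no new bad state, so $G$ remains a witness. \qed
\end{proof}

For order-based closures, the degree can be read off the order. A \emph{matching} is a family of pairs $(X^j,Y^j)$ of satisfiable violation profiles such that $X^i\prec Y^j$ holds if and only if $i=j$.

\begin{proposition}\label{prop:matching}
An order-based closure has $|U|$ states. Its degree is the largest size of a matching, or $1$ if there is no nonempty matching.
\end{proposition}
\begin{proof}
Here $\gamma(S)$ is the set of $\prec$-minimal members of $S$. So the only state for $u$ is $(u,\{v\in U\mid v\not\prec u\})$.

In a matching, $Y^j\prec Y^i$ is impossible, since it would give $i\ne j$ and $X^j\prec Y^i$. In particular, no $X^i$ equals a $Y^j$. The $X^i$ are distinct, and removing $X^i$ makes $Y^i$ minimal. Hence the $X^j$ and the $Y^j$ form a critical pair.

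Conversely, let $G,F$ be critical. For each $g\in G$, choose $Y^g\in F$ minimal in $(G\cup F)\setminus\{g\}$. As $Y^g$ is not minimal in $G\cup F$, the pairs $(g,Y^g)$ form a matching. Now apply Lemma~\ref{lem:degree}. \qed
\end{proof}

\begin{example}
Let $e,f,d$ be the seabird defaults about eating fish, flying and diving. The pairs $(\{f\},\{f,e\})$ and $(\{d\},\{d,e\})$ form a matching for $\prec_{\MP}$, so the MP-closure violates Disjunctive Rationality. They do not form a matching for $\prec_{\lex}$, because $\{f\}\prec_{\lex}\{d,e\}$.
\end{example}

\section{The degree and its relation with the number of checks}\label{sec:cost}

We begin with a lower bound that holds for every preferential relation and every partition. Fix $D$ over the signature of $K$, and let $B$ range over the concepts $B_S$. A check is then equivalent to $(B_S\sqcap\varphi_1)\sqcup(\neg B_S\sqcap\varphi_0)$, where $\varphi_0$ and $\varphi_1$ do not depend on $S$ and do not contain $Z$. Since $Z$ can be interpreted freely, the check is satisfiable exactly when $\varphi_0$ is satisfiable or $S$ meets $[\varphi_1]$. Therefore:
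\begin{quote}
$(*)$ As a function of $S$, the answer to a check is either constant or of the form ``$S\cap H\neq\emptyset$'' for some $H\subseteq U$.
\end{quote}

\begin{lemma}\label{lem:lower}
If a preferential relation has a critical pair $G,F$, then its cost is at least $|G|$. Every randomized procedure for it makes at least $|G|/3$ checks in expectation on some query.
\end{lemma}
\begin{proof}
Let $S=G\cup F$ and $D=\neg\bigsqcup F$. The query with antecedent $B_S$ is accepted, and those with antecedents $B_{S\setminus\{g\}}$, for $g\in G$, are rejected. So for each $g\in G$, the run on $B_S$ contains a check whose answer differs on $S\setminus\{g\}$. For a randomized procedure, this happens with probability at least $1/3$. By $(*)$, such a check has $S\cap H=\{g\}$, so it serves only one $g$. Summing over $g$ proves both claims. \qed
\end{proof}

The next theorem shows that large critical pairs and large preferential models are the only obstacles to a low cost.

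\begin{theorem}\label{thm:main}
Let $|U|=N\ge2$. If a $U$-closure has degree $k$ and $\sigma$ states, then its cost $Q$ satisfies
\[ \max\{k,\ \log(\sigma/N)\}\ \le\ Q\ \le\ O(k\log\sigma\log N). \]
In particular, an order-based closure of a knowledge base with $n\ge 1$ defaults satisfies $k\le Q\le O(kn^2)$.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} At least one check is needed, since $\top\nm\top$ holds and $\top\nm\bot$ does not. For $k\ge2$, the bound $Q\ge k$ follows from Lemmas~\ref{lem:degree} and~\ref{lem:lower}.

Choose a profile $u$ that has at least $\sigma/N$ states $(u,M)$, and let $D=\neg u$. All the queries with these antecedents $B_M$ are rejected. Suppose that two of them, $B_M$ and $B_{M'}$, reach the same leaf. By $(*)$, so does $B_{M\cup M'}$. But $u\notin\gamma(M\cup M')$ by maximality, so this query must be accepted. Hence the tree has at least $\sigma/N$ leaves.

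\emph{Upper bound.} The procedure maintains a set $W$ of states and a family $\GG$ of subsets of $U$, with two invariants:
\begin{itemize}
\item every bad state outside $W$ is covered by $[B]$;
\item every witness with at most $k$ members belongs to $\GG$.
\end{itemize}
Initially $W$ contains all states, and $\GG$ contains all sets with at most $k$ members. As soon as $W$ is empty, the procedure accepts. As soon as $\GG$ is empty, it rejects, which is correct by Lemma~\ref{lem:degree}. Until then it repeats the following round.

Let $H$ be the set of profiles that cover more than $|W|/2k$ states of $W$.
\begin{itemize}
\item[(a)] If $H$ meets $[B]$, find $v\in H\cap[B]$, delete from $W$ the states covered by $v$, and end the round.
\end{itemize}
Otherwise, delete from $\GG$ all sets that meet $H$. Each remaining set covers at most half of $W$. Let $L$ be the set of states in $W$ that are covered by at most three quarters of the members of $\GG$. Counting the pairs formed by a set and a state that it covers, we get
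\[ \tfrac34\,|\GG|\cdot|W\setminus L|\ \le\ \tfrac12\,|\GG|\cdot|W|, \]
and so $|L|\ge|W|/3$. One check with $B\sqcap\neg D$ tells whether $L$ contains a bad state.
\begin{itemize}
\item[(b)] If it does not, delete $L$ from $W$.
\item[(c)] If it does, find one, and delete from $\GG$ all sets that do not cover it.
\end{itemize}

All deletions preserve the invariants. A round of type (a) multiplies $|W|$ by at most $1-1/2k$, and one of type (b) by at most $2/3$. A round of type (c) multiplies $|\GG|$ by at most $3/4$. Initially $|W|=\sigma\ge N$ and $|\GG|\le(N+1)^k$. Hence there are $O(k\log\sigma)$ rounds, and each makes $O(\log N)$ checks.

For an order-based closure, $\sigma=N\le2^n$ by Proposition~\ref{prop:matching}. If it has a single profile, then $k=Q=1$. \qed
\end{proof}

Together with Proposition~\ref{prop:states}, this gives the announced characterization.

\begin{corollary}
Consider a family of $U$-closures, indexed by $n$, with at most $2^{\mathrm{poly}(n)}$ profiles. It has polynomial cost if and only if it satisfies (DR$_k$) for some $k\le\mathrm{poly}(n)$ and has preferential models of size at most $2^{\mathrm{poly}(n)}$. For order-based closures the second condition always holds.
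\end{corollary}

\begin{example}
In general the second condition cannot be omitted. Let $U$ consist of $u$ and of $v_i,v'_i$ for $1\le i\le m$. Take a model with one minimal point for each $v_i$ and each $v'_i$. For each choice of one profile from every pair $\{v_i,v'_i\}$, add a point labelled $u$ above the chosen ones. Then $u$ is discarded from $S$ exactly when $S$ contains a whole pair. The degree is $2$. But $u$ has $2^m$ states, so the cost is $\Omega(N)$.
\end{example}

\begin{remark}\label{rem:individuals}
Richer checks beat Lemma~\ref{lem:lower} only by making the reasoner consider more individuals. Allow a check to be any classical knowledge base that extends $\TB$ and is built from $B$, $D$ and symbols other than $Z$. Suppose that each satisfiable check made by a deterministic procedure has a model with at most $s$ instances of $B$. Then at least $|G|/s$ checks are needed.

Indeed, choose such a model for each positive answer in the run on $B_S$, where $S=G\cup F$. With fewer checks, some $g\in G$ is the profile of no instance of $B_S$ in these models. So the positive answers persist for $B_{S\setminus\{g\}}$. The negative ones persist too: a model of a check for $B_{S\setminus\{g\}}$ becomes one for $B_S$ when $Z$ is reinterpreted as the extension of $B_{S\setminus\{g\}}$.
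\end{remark}

\subsection{A polynomial-time procedure}

The procedure of Theorem~\ref{thm:main} handles exponentially large sets. For order-based closures, random sampling avoids them.

\begin{theorem}\label{thm:lv}
There is a randomized algorithm that decides an order-based closure, given $K$, a query, a Boolean circuit for $\prec$, and an upper bound $k$ on the degree. It never errs, and it makes $O(kn^4)$ checks in expectation. Its expected running time, including the time to write the checks but not to answer them, is polynomial in $k$ and in the size of the input.
\end{theorem}
\begin{proof}
The algorithm maintains a list $G\subseteq[B]$, initially empty. Let $R$ be the set of members of $[B\sqcap\neg D]$ that have no member of $G$ below them. One check of polynomial size tells whether $R$ is empty.

We sample from a nonempty $R\subseteq\{0,1\}^n$ by isolation \cite{VV}. In one \emph{attempt}, choose $j\in\{2,\dots,n+2\}$ and an affine map $h:\mathbb F_2^n\to\mathbb F_2^j$ uniformly at random. Then use $n+1$ checks to return a member of $R\cap h^{-1}(0)$, if there is one. For $j=\lfloor\log|R|\rfloor+2$, pairwise independence shows that a given $Y\in R$ is the only such member with probability at least $2^{-j}(1-|R|2^{-j})\ge1/(8|R|)$. So an attempt returns each $Y\in R$ with probability at least $1/(8(n+1)|R|)$.

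A round proceeds as follows. If $R=\emptyset$, accept. Otherwise make $16(n+1)((n+1)k+1)$ independent attempts. For each returned $Y$, use $n+1$ checks to find $X\in[B]$ with $X\prec Y$, and reject if there is none. Among the sets $X$ found, choose a minimal subfamily $G'$ that has a member below every returned $Y$, and add $G'$ to $G$. Both ways of stopping give the right answer.

By minimality, each $X\in G'$ lies below a returned $Y$ that lies above no other member of $G'$. These pairs form a matching, so $|G'|\le k$ by Proposition~\ref{prop:matching}.

Call a family of at most $k$ subsets of $\delta$ \emph{poor} if at least half of $R$ lies above none of its members. For a fixed poor family, an attempt returns an element of that part of $R$ with probability at least $1/(16(n+1))$. There are at most $2^{(n+1)k}$ families. Hence $G'$ is poor with probability at most
\[ 2^{(n+1)k}\,e^{-(n+1)k-1}<\tfrac12 . \]
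If $G'$ is not poor, the round removes more than half of $R$, and $n+1$ such rounds empty $R$. So the number of rounds has expectation $O(n)$ and an exponentially decreasing tail. Each round makes $O(kn^3)$ checks and adds at most $k$ members to $G$. \qed
\end{proof}

When the knowledge base and the query have no roles, checks are propositional satisfiability tests. Suppose that a circuit for $\prec$ can be built in polynomial time from $K$ and its ranks. Then (DR$_k$), for polynomial $k$, already places role-free entailment in $\mathrm{ZPP}^{\mathrm{NP}}$.

\section{A characterization of the lexicographic closure}\label{sec:lex}

We now ask which ways of combining the aspects into a global preference have low cost. A \emph{ranked set} is a finite set $\delta$ whose members have ranks, and these ranks form an initial segment of $\mathbb N$. For $X\subseteq\delta$ and $t\ge1$, let $tX=X\times\{1,\dots,t\}$, where $(d,j)$ has the rank of $d$.

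\begin{definition}[Rules]
A \emph{rule} assigns to every ranked set a strict partial order $\prec$ on its subsets. The rule
\begin{itemize}
\item is \emph{Paretian} if $X\subset Y$ implies $X\prec Y$;
\item \emph{respects specificity} if $X\prec_{\MP}Y$ implies $X\prec Y$;
\item is \emph{impartial} if it is invariant under rank-preserving bijections;
\item is \emph{homogeneous} if, for all $t\ge 1$, $X\prec Y$ in $\delta$ exactly when $tX\prec tY$ in $t\delta$;
\item \emph{counts} if $X\prec Y$ whenever $|X|<|Y|$ and $|X_i|\le|Y_i|$ for all $i$.
\end{itemize}
A rule gives each knowledge base an order-based closure. The \emph{cost} of the rule, as a function of $n$, is the largest cost of this closure over the knowledge bases with at most $n$ defaults.
\end{definition}

The first two properties correspond to conditions (a) and (4) of \cite{GG18}, with one aspect per default and with the ranks of rational closure. The second implies the first. Homogeneity says that stating every default $t$ times, in equivalent forms, does not change how individuals compare. Both $\prec_{\MP}$ and $\prec_{\lex}$ have the first four properties, and so do many other rules.

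\begin{example}[Supermajorities]\label{ex:super}
Fix a real $\lambda>1$. Let $X\prec_\lambda Y$ if $X\ne Y$ and, at the highest rank $h$ where they differ, $|Y_h\setminus X_h|>\lambda|X_h\setminus Y_h|$. This inequality says that $X_h$ is lighter than $Y_h$ under all assignments of weights in $[1,\lambda]$ to the defaults, so $\prec_\lambda$ is transitive. The rule respects specificity, and it is impartial and homogeneous. It does not count, however close $\lambda$ is to $1$.
\end{example}

Every ranked set comes from a knowledge base in which the aspects are logically independent.

\begin{lemma}\label{lem:free}
From a ranked set $\delta$ one can build in polynomial time a role-free knowledge base $K_\delta$ with one default of the prescribed rank for each $d\in\delta$, such that all violation profiles are satisfiable.
\end{lemma}
\begin{proof}
Let $\TB=\emptyset$, and take a concept name $A_d$ and a default $\tip(C_d)\sqsubseteq A_d$ for each $d$. If $d$ has rank $0$, let $C_d=\top$. Otherwise let $C_d=\neg A_d\sqcup\neg A_{d'}$, for some $d'$ whose rank is one less. The default $d$ is violated exactly by the instances of $\neg A_d$, so all profiles are satisfiable. If $d$ has rank at least $i$, then $C_d$ is consistent with the conjunction of all the names of rank at least $i$ exactly when $d$ has rank $i$. By induction, $E_i$ consists of the defaults whose prescribed rank is at least $i$. \qed
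\end{proof}

We also need explicit balanced codes \cite{NN,TaShma}. Given $m$, one can compute in time polynomial in $m$ a linear map $\mathbb F_2^m\to\mathbb F_2^s$, with $s=O(m)$, under which distinct words have images at Hamming distance between $s/3$ and $2s/3$. Repeat each image six times and append $6s$ zeros. With $t=12s$, this gives:
\begin{quote}
$(**)$ a linear map $c:\mathbb F_2^m\to\mathbb F_2^t$, where $t=O(m)$ is a multiple of $6$, under which distinct words have images at distance between $t/6$ and $t/3$.
\end{quote}

The next theorem shows that a single failure to count can be amplified into an exponentially large matching.

\begin{theorem}\label{thm:dich}
Suppose that a rule is Paretian, impartial and homogeneous, and does not count. Then:
\begin{itemize}
\item[(1)] its cost is $2^{\Omega(n)}$, even on role-free knowledge bases and for randomized procedures;
\item[(2)] entailment under the rule, for role-free knowledge bases and queries, is $\Pi_2^p$-hard under polynomial-time many-one reductions.
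\end{itemize}
\end{theorem}
\begin{proof}
Fix a ranked set $\delta$ and $X,Y\subseteq\delta$ such that $|X|<|Y|$, $|X_i|\le|Y_i|$ for all $i$, and $X\not\prec Y$. Choose $X^*$ with $X\cap Y\subseteq X^*\subset Y$ and $|X^*_i|=|X_i|$ for all $i$. Choose $e\in Y\setminus X^*$, and note that $e\notin X$.

For $t$ a multiple of $6$, a word $w\in\{0,1\}^t$ and $0\le l\le6$, define a subset of $t\delta$ by
\[ V_l(w)=\bigl(X\times\{j\mid w_j=0\}\bigr)\cup\bigl(X^*\times\{j\mid w_j=1\}\bigr)\cup\bigl(\{e\}\times\{1,\dots,lt/6\}\bigr). \]
Then $V_0(0^t)=tX$ and $V_l(1^t)\subseteq tY$. For $l<6$, we have $V_l(w)\prec V_{l+1}(w)$, as the rule is Paretian.

\smallskip\noindent\emph{Step 1. Whether $V_l(w)\prec V_{l+1}(w')$ holds depends only on $l$ and on the relative distance $\mathrm{dist}(w,w')/t$.}

The sets $X\setminus X^*$ and $X^*\setminus X$ have equally many members of each rank. Exchanging them in the $j$-th copy of $\delta$ flips the $j$-th bit of both words. Permuting the copies of the members of these two sets, while fixing everything else, permutes the bits of both words. These operations preserve ranks, and they can carry any pair of words to any other pair at the same distance. By impartiality, the claim holds for fixed $t$.

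Repeating every bit $q$ times turns each $V_l(w)$ into $qV_l(w)$, up to the bijection $((d,j),i)\mapsto(d,(j-1)q+i)$. By homogeneity and impartiality, this changes no comparison. So two different lengths can be compared at a common multiple.

\smallskip
For $0\le l\le5$, let $\Lambda_l$ be the set of relative distances in $[1/6,1/3]$ at which $V_l(w)\prec V_{l+1}(w')$ holds.

\smallskip\noindent\emph{Step 2. Some $\Lambda_l$ is empty.}

Otherwise choose $\alpha_l\in\Lambda_l$ for each $l$, and a multiple $t$ of $6$ such that all the numbers $a_l=\alpha_lt$ are even integers. Let $p$ be least with $a_0+\dots+a_{p-1}\ge t$. Since $t/6\le a_l\le t/3$, we have $3\le p\le6$. The sum equals $t+2q$ for an integer $q$ with $0\le 2q<a_{p-1}$, and so $q<t/6\le a_l$ for all $l$.

Choose sets $J_0,\dots,J_{p-1}$ with $|J_l|=a_l$, such that $J_0,J_1,J_2$ share $q$ elements and there is no other overlap. Their union has $t$ elements, and we take it to be $\{1,\dots,t\}$. Each position lies in one or three of the sets. Let $w^0=0^t$, and obtain $w^{l+1}$ from $w^l$ by flipping the bits in $J_l$. Then $w^p=1^t$, and Step 1 gives
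\[ tX=V_0(w^0)\prec V_1(w^1)\prec\dots\prec V_p(w^p)\subseteq tY. \]
Hence $tX\prec tY$. By homogeneity $X\prec Y$, a contradiction.

\smallskip\noindent\emph{Step 3. Proof of (1).}

Fix $l$ with $\Lambda_l=\emptyset$. Given $m$, take $c$ and $t$ from $(**)$. For $x\in\{0,1\}^m$, let $X^x=V_l(c(x))$ and $Y^x=V_{l+1}(c(x))$. Then $X^x\prec Y^{x'}$ holds exactly when $x=x'$. So the knowledge base $K_{t\delta}$, which has $O(m)$ defaults, has a matching of size $2^m$. By the proof of Proposition~\ref{prop:matching}, the matching is a critical pair, and Lemma~\ref{lem:lower} applies.

\smallskip\noindent\emph{Step 4. Proof of (2).}

Take a quantified Boolean formula $\forall x\exists y\,\psi(x,y)$, with $x=x_1,\dots,x_m$. Regard its variables as new concept names, and let $D$ be one more new name. For $i\in\{l,l+1\}$, let $\theta_i$ be a concept saying that, for each $d\in t\delta$, the name $A_d$ is false exactly when $d\in V_i(c(x))$. Each bit of $c(x)$ is a parity of some of the $x_j$, so $\theta_i$ can be written without roles in polynomial size. Let
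\[ B=(D\sqcap\psi\sqcap\theta_l)\sqcup(\neg D\sqcap\theta_{l+1}). \]
Over $K_{t\delta}$, the set $[B\sqcap\neg D]$ consists of all the $Y^x$. The set $[B]$ contains in addition those $X^x$ for which $\exists y\,\psi(x,y)$ holds. Since the pairs form a matching, $Y^x$ is minimal in $[B]$ exactly when $X^x\notin[B]$. Hence $B\nm D$ holds exactly when the formula is true. The objects $\delta,X,X^*,e,l$ are fixed, so the reduction takes polynomial time. \qed
\end{proof}

When specificity is respected, only one rule counts.

\begin{theorem}\label{thm:lex}
For an impartial and homogeneous rule that respects specificity, the following are equivalent:
\begin{itemize}
\item[(1)] the rule is $\prec_{\lex}$;
\item[(2)] all its closures satisfy Rational Monotonicity;
\item[(3)] all its closures satisfy Disjunctive Rationality;
\item[(4)] its cost is bounded by a polynomial in $n$;
\item[(5)] its cost is $2^{o(n)}$.
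\end{itemize}
If $\mathrm P^{\mathrm{NP}}\ne\Pi_2^p$, they are also equivalent to:
\begin{itemize}
\item[(6)] role-free entailment under the rule is in $\mathrm P^{\mathrm{NP}}$.
\end{itemize}
\end{theorem}
\begin{proof}
The order $\prec_{\lex}$ is modular, so (1) implies (2), and (2) implies (3) \cite{LM}. Theorem~\ref{thm:main} shows that (3) implies (4), which implies (5). It is known that (1) implies (6) \cite{EL}. By Theorem~\ref{thm:dich}, (5) implies that the rule counts, and so does (6) if $\mathrm P^{\mathrm{NP}}\ne\Pi_2^p$. It remains to show that, if the rule counts, it is $\prec_{\lex}$.

Let $X\prec_{\lex}Y$, and let $h$ be the rank that decides the comparison. In $2\delta$, the set $2Y$ has at least two more members of rank $h$ than $2X$. Obtain $V$ from $2Y$ by removing one member of rank $h$ and adding all the members of $2\delta$ of rank below $h$. Then $2X\prec V$ because the rule counts, and $V\prec 2Y$ because $V\prec_{\MP}2Y$. By transitivity and homogeneity, $X\prec Y$.

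Conversely, let $X\prec Y$. By what we have just shown, $Y\prec_{\lex}X$ is impossible. If $|X_i|=|Y_i|$ for all $i$, a rank-preserving permutation exchanges $X$ and $Y$. This gives $Y\prec X$, which is also impossible. Hence $X\prec_{\lex}Y$. \qed
\end{proof}

In particular, every supermajority rule of Example~\ref{ex:super} has exponential cost and is $\Pi_2^p$-hard. Rational closure escapes Theorem~\ref{thm:dich} because it is not Paretian. A fixed linear priority among the defaults escapes it because it is not impartial. The next example shows that homogeneity is needed as well.

\begin{example}
When all defaults have rank $0$, let $X\prec Y$ if $|Y|\ge|X|+2$, or if $|Y|=|X|+1$ and $|X\setminus Y|$ is even. On the other ranked sets use $\prec_{\lex}$. This rule is impartial, respects specificity, and differs from $\prec_{\lex}$.

Consider a matching with at least two pairs in the first case. For $i\ne j$ we have $|X^j|+1\le|Y^j|\le|X^i|+1$. Hence all the $X^j$ have the same size, and all the $Y^j$ have one more member. The matrix with entries $1+|X^i\setminus Y^j|$ is then the identity modulo $2$. These entries are inner products of vectors in $\mathbb F_2^{n+1}$, so the matching has at most $n+1$ pairs. By Theorem~\ref{thm:main}, the rule has cost $O(n^3)$.
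\end{example}

\section{Approximating the multipreference closure}\label{sec:approx}

We return to the problem raised in \cite{GG18}. The approximations considered here may be arbitrary preferential relations. They need not be order-based, impartial or homogeneous.

Let $K_n$ have an empty TBox and the defaults $\tip(\top)\sqsubseteq A_d$, for $n$ distinct concept names $A_d$.

\begin{definition}
A closure of $K_n$ has \emph{independent inheritance} if $C\nm A_d$ whenever $C$ is a satisfiable conjunction of concept names and negated concept names in which $A_d$ does not occur. A closure of any $K$ is \emph{$b$-sound} if every query that it accepts, and whose antecedent has at most $b+1$ bases, belongs to the MP-closure of $K$.
\end{definition}

Independent inheritance is a weak form of Lehmann's presumption of independence \cite{Lehmann95}. The MP-closure has it, and rational closure does not when $n\ge2$. Our approximations promote a few defaults within their ranks, and otherwise count.

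\begin{definition}[The closure $\MP_b$]
Let $r$ be the highest rank in $K$. For $P,X\subseteq\delta$, let
\[ \kappa_P(X)=\bigl(|X_r\cap P|,\ |X_r\setminus P|,\ \dots,\ |X_0\cap P|,\ |X_0\setminus P|\bigr). \]
Let $X\prec_PY$ if $\kappa_P(X)$ is lexicographically smaller than $\kappa_P(Y)$. For $b\ge0$, the closure $\MP_b$ is the intersection of the closures based on $\prec_P$, over all $P$ with $|P|\le b$.
\end{definition}

\begin{theorem}\label{thm:approx}
Let $0\le b<n$.
\begin{itemize}
\item[(1)] Every preferential, $b$-sound closure of $K_n$ with independent inheritance has cost at least $\binom{n-1}{b}$. In particular, a preferential closure of $K_n$ that has independent inheritance and is contained in the MP-closure has cost $\Omega(2^n/\sqrt n)$.
\item[(2)] For every $K$ with $n$ defaults, $\MP_b$ is preferential and $b$-sound. It contains the MP-closure and is contained in the lexicographic closure. Once the ranks are known, it can be decided with $(n+1)\sum_{i\le b}\binom ni$ checks of polynomial size.
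\end{itemize}
\end{theorem}
\begin{proof}
(1) Let $U$ be the set of all subsets of $\delta$, and define $\gamma$ as in Section~\ref{sec:degree}. We first show that
\begin{equation}\label{eq:pareto}
X\subset Y\text{ and }X,Y\in S\quad\text{imply}\quad Y\notin\gamma(S).
\end{equation}
By Lemma~\ref{lem:gamma}(2), it suffices to treat $S=\{X,Y\}$. If $Y=X\cup\{d\}$, then $B_S$ is equivalent to a conjunction of literals without $A_d$. So $B_S\nm A_d$, and $Y\notin\gamma(S)$. In general, let $S'$ be a chain from $X$ to $Y$ that adds one default at a time. The first case gives $\gamma(S')\subseteq\{X\}$, and Lemma~\ref{lem:gamma}(3) gives $\gamma(S)=\gamma(S')$.

Fix $e\in\delta$. For each $\beta\subseteq\delta\setminus\{e\}$ with $|\beta|=b$, let $Y^\beta=\delta\setminus\beta$ and $X^\beta=Y^\beta\setminus\{e\}$. Let $G$ be the set of the $X^\beta$, and $F$ the set of the $Y^\beta$. By (\ref{eq:pareto}), $\gamma(G\cup F)\cap F=\emptyset$.

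Now fix $\beta$, and let $S=\{Y^\beta\}\cup\{\{d\}\mid d\in\beta\}$. This is an antichain, so $B_S$ has $b+1$ bases, and the MP-closure rejects $\tip(B_S)\sqsubseteq\neg Y^\beta$. By $b$-soundness, $Y^\beta\in\gamma(S)$. Let $S^+$ consist of $Y^\beta$ and all the sets that meet $\beta$. By (\ref{eq:pareto}), $\gamma(S^+)\subseteq S\subseteq S^+$, and so $Y^\beta\in\gamma(S^+)$ by Lemma~\ref{lem:gamma}(3).

For $\beta'\neq\beta$, both $X^{\beta'}$ and $Y^{\beta'}$ meet $\beta$. Hence $(G\cup F)\setminus\{X^\beta\}\subseteq S^+$, and $\gamma$ selects $Y^\beta$ from this set by Lemma~\ref{lem:gamma}(2). Thus $G,F$ is a critical pair, and Lemma~\ref{lem:lower} applies. For the last claim, take $b=\lfloor(n-1)/2\rfloor$.

(2) An intersection of preferential relations is preferential. Each $\prec_P$ extends $\prec_{\MP}$, and $\prec_\emptyset$ is $\prec_{\lex}$. This gives the two inclusions.

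Suppose that $B$ has at most $b+1$ bases and that the MP-closure rejects the query. Then some $\prec_{\MP}$-minimal member $Y$ of $[B]$ lies in $[B\sqcap\neg D]$. Let $X$ be another $\prec_{\MP}$-minimal member, and let $h$ be the highest rank at which $X$ and $Y$ differ. As $X\not\prec_{\MP}Y$, we can choose a default in $X_h\setminus Y_h$. Let $P$ collect these choices, one for each $X$. Then $|P|\le b$ and $P\cap Y=\emptyset$, so $Y\prec_PX$ for each such $X$. Every remaining member of $[B]$ is $\prec_{\MP}$-above a minimal one. Hence $Y$ is $\prec_P$-minimal in $[B]$, and $\MP_b$ rejects the query.

Finally, $\kappa_P$ takes at most $2^n$ values. Binary search finds its least value on $[B]$ with $n$ checks. One more check tells whether a member of $[B\sqcap\neg D]$ has this value. If $[B]$ is empty, that check fails, as it should. All the sets tested are given by circuits of polynomial size. \qed
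\end{proof}

The queries that force the lower bound are equivalent to short ones. The concept $\bigsqcup(G\cup F)$ says that exactly $b$ of the names $A_d$, with $d\ne e$, are true, and this has a Boolean formula of polynomial size.

\subsection{Comparison with the skeptical closure}

The skeptical closure \cite{GG20} is a sound approximation of the MP-closure. It builds a single set of defaults with linearly many checks, and it has independent inheritance. By Theorem~\ref{thm:approx}(1), no variant of it can satisfy the KLM postulates while keeping soundness, independent inheritance and polynomial cost. Applied to the MP-closure itself, the same bound shows that the exponential number of checks in \cite{GG18} is not an artifact of that construction.

The closures $\MP_b$ approach the MP-closure from the other side. They form a decreasing chain in which $\MP_0$ is the lexicographic closure. For each $K$, the chain reaches the MP-closure when $b$ is large enough. Already $\MP_1$, at the price of $O(n^2)$ checks, agrees with the MP-closure on every query with two bases. In the example of the Introduction, it concludes that the birds eat fish and leaves open whether they fly. This does not contradict Theorem~\ref{thm:lex}, because $\MP_b$ is defined by several global preferences rather than by one.

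\section{Related Work}\label{sec:related}

Comparing sets of prioritized formulas by inclusion or by cardinality goes back to Brewka \cite{Brewka} and to Benferhat et al.\ \cite{Benferhat}. The MP-closure was introduced in \cite{GG18} and studied further in \cite{GG20,GG21}. In the propositional case it corresponds to system W \cite{KB,HB}. Casini, Haldimann and Meyer \cite{CHM} give semantics and algorithms for system W and for lexicographic inference in DLs.

The complexity of particular closures is well studied. In propositional logic, inference from inclusion-based preferences is $\Pi_2^p$-complete \cite{EG,CLS}, while lexicographic entailment is $\mathrm P^{\mathrm{NP}}$-complete \cite{EL}. Step 4 in the proof of Theorem~\ref{thm:dich} follows the usual pattern of such hardness proofs. Sauerwald, Meier and Kontinen \cite{SMK} consider entailment when the preferential model is part of the input. These works treat one closure at a time, or the worst case over a class of models. Theorem~\ref{thm:main} instead estimates the cost of each individual $U$-closure, and Theorem~\ref{thm:lex} locates the boundary between the two known cases within a whole class of rules.

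Disjunctive Rationality has been studied semantically by Freund \cite{Freund} and by Booth and Varzinczak \cite{BV}. We are not aware of an earlier use of the postulates (DR$_k$), or of an earlier connection between postulates of this kind and the number of calls to a reasoner.

Several of our tools come from complexity theory. By $(*)$, procedures behave as decision trees that query disjunctions of variables. These trees, in their dual form, are studied in \cite{KLMY,CDMRS}, and our witnesses are close to the hitting sets of \cite{KLMY}. The upper bound of Theorem~\ref{thm:main} adapts the known method of turning small families of positive and negative certificates into a deterministic tree \cite{EH,CDMRS}. What is new is the identification of the certificate sizes with a postulate and with the size of a preferential model. Theorem~\ref{thm:lv} combines isolation \cite{VV} with sampling in the style of Clarkson \cite{Clarkson} and of Cai's proof that $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ \cite{Cai}. The matching in Theorem~\ref{thm:approx}(1) is a standard family of unrelated chains \cite{GST}. The last example of Section~\ref{sec:lex} uses the classical Oddtown argument, and homogeneity is a familiar axiom of voting theory.

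\section{Conclusions}\label{sec:concl}

For a closure based on a preference among sets of violated defaults, the number of Boolean entailment checks is determined, up to a factor $O(n^2)$, by how far the closure is from Disjunctive Rationality. Among the impartial and homogeneous rules that respect specificity, this singles out the lexicographic one. Within that class, counting defaults is therefore the only way to avoid an exponential cost. Caution about conflicts with few bases can still be had at polynomial cost, by intersecting several ranked preferences.

Our lower bounds on the number of checks concern the procedures of Definition~\ref{def:check} and Remark~\ref{rem:individuals}. The $\Pi_2^p$-hardness result has no such restriction. We leave three questions open. The first is the exact gap between the bounds $k$ and $O(kn^2)$. The second is whether the randomness in Theorem~\ref{thm:lv} can be removed. The third is a classification of the efficient impartial closures that, like $\MP_b$, are not based on a single order.

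\begin{thebibliography}{99}

\bibitem{Benferhat}
S.~Benferhat, C.~Cayrol, D.~Dubois, J.~Lang, and H.~Prade.
Inconsistency management and prioritized syntax-based entailment.
In {\em IJCAI 1993}, pages 640--645, 1993.

\bibitem{BV}
R.~Booth and I.~Varzinczak.
Conditional inference under disjunctive rationality.
In {\em AAAI 2021}, 2021.

\bibitem{Brewka}
G.~Brewka.
Preferred subtheories: an extended logical framework for default reasoning.
In {\em IJCAI 1989}, pages 1043--1048, 1989.

\bibitem{Britz}
K.~Britz, G.~Casini, T.~Meyer, K.~Moodley, U.~Sattler, and I.~Varzinczak.
Theoretical foundations of defeasible description logics.
arXiv:1904.07559, 2019.

\bibitem{Cai}
J.-Y. Cai.
$\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$.
{\em J. Comput. Syst. Sci.}, 73(1):25--35, 2007.

\bibitem{CHM}
G.~Casini, J.~Haldimann, and T.~Meyer.
Reasoning in defeasible description logics with system W and lexicographic inference.
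In {\em KR 2025}, 2025.

\bibitem{CS10}
G.~Casini and U.~Straccia.
Rational closure for defeasible description logics.
In {\em JELIA 2010}, pages 77--90, 2010.

\bibitem{CS12}
G.~Casini and U.~Straccia.
Lexicographic closure for defeasible description logics.
In {\em Australasian Ontology Workshop}, pages 28--39, 2012.

\bibitem{CLS}
C.~Cayrol, M.-C. Lagasquie-Schiex, and T.~Schiex.
Nonmonotonic reasoning: from complexity to algorithms.
{\em Ann. Math. Artif. Intell.}, 22:207--236, 1998.

\bibitem{CDMRS}
A.~Chattopadhyay, Y.~Dahiya, N.~S. Mande, J.~Radhakrishnan, and S.~Sanyal.
Randomized versus deterministic decision tree size.
In {\em STOC 2023}, 2023.

\bibitem{Clarkson}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
{\em J. ACM}, 42(2):488--499, 1995.

\bibitem{EJ}
P.~H. Edelman and R.~E. Jamison.
The theory of convex geometries.
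{\em Geometriae Dedicata}, 19:247--270, 1985.

\bibitem{EH}
A.~Ehrenfeucht and D.~Haussler.
Learning decision trees from random examples.
{\em Inf. Comput.}, 82(3):231--246, 1989.

\bibitem{EG}
T.~Eiter and G.~Gottlob.
Propositional circumscription and extended closed-world reasoning are $\Pi_2^P$-complete.
{\em Theor. Comput. Sci.}, 114(2):231--245, 1993.

\bibitem{EL}
T.~Eiter and T.~Lukasiewicz.
Default reasoning from conditional knowledge bases: complexity and tractable cases.
{\em Artif. Intell.}, 124(2):169--241, 2000.

\bibitem{Freund}
M.~Freund.
Injective models and disjunctive relations.
{\em J. Log. Comput.}, 3(3):231--247, 1993.

\bibitem{GG18}
L.~Giordano and V.~Gliozzi.
Reasoning about multiple aspects in DLs: semantics and closure construction.
arXiv:1801.07161, 2018.

\bibitem{GG20}
L.~Giordano and V.~Gliozzi.
Reasoning about exceptions in ontologies: from the lexicographic closure to the skeptical closure.
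arXiv:1807.02879, 2018.

\bibitem{GG21}
L.~Giordano and V.~Gliozzi.
A reconstruction of multipreference closure.
{\em Artif. Intell.}, 290, 2021. arXiv:1905.03855.

\bibitem{GGOP}
L.~Giordano, V.~Gliozzi, N.~Olivetti, and G.~L. Pozzato.
Semantic characterization of rational closure: from propositional logic to description logics.
{\em Artif. Intell.}, 226:1--33, 2015.

\bibitem{GST}
J.~R. Griggs, J.~Stahl, and W.~T. Trotter.
A Sperner theorem on unrelated chains of subsets.
{\em J. Comb. Theory, Ser. A}, 36(1):124--127, 1984.

\bibitem{HB}
J.~Haldimann and C.~Beierle.
Characterizing multipreference closure with system W.
In {\em SUM 2022}, 2022.

\bibitem{KLMY}
A.~Knop, S.~Lovett, S.~McGuire, and W.~Yuan.
Log-rank and lifting for AND-functions.
In {\em STOC 2021}, 2021. arXiv:2010.08994.

\bibitem{KB}
C.~Komo and C.~Beierle.
Nonmonotonic reasoning from conditional knowledge bases with system W.
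{\em Ann. Math. Artif. Intell.}, 90(1):107--144, 2022.

\bibitem{KLM}
S.~Kraus, D.~Lehmann, and M.~Magidor.
Nonmonotonic reasoning, preferential models and cumulative logics.
{\em Artif. Intell.}, 44:167--207, 1990.

\bibitem{Lehmann95}
D.~Lehmann.
Another perspective on default reasoning.
{\em Ann. Math. Artif. Intell.}, 15(1):61--82, 1995.

\bibitem{Lehmann01}
D.~Lehmann.
Nonmonotonic logics and semantics.
{\em J. Log. Comput.}, 11(2):229--256, 2001.

\bibitem{LM}
D.~Lehmann and M.~Magidor.
What does a conditional knowledge base entail?
{\em Artif. Intell.}, 55(1):1--60, 1992.

\bibitem{NN}
J.~Naor and M.~Naor.
Small-bias probability spaces: efficient constructions and applications.
{\em SIAM J. Comput.}, 22(4):838--856, 1993.

\bibitem{SMK}
K.~Sauerwald, A.~Meier, and J.~Kontinen.
On the complexity and properties of preferential propositional dependence logic.
arXiv:2505.08522, 2025.

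\bibitem{TaShma}
A.~Ta-Shma.
Explicit, almost optimal, epsilon-balanced codes.
In {\em STOC 2017}, pages 238--251, 2017.

\bibitem{VV}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
{\em Theor. Comput. Sci.}, 47:85--93, 1986.

\end{thebibliography}

\end{document}
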